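# The Resolution Limit of Data Spectroscopy: Sharp Separation for Eigenfunctions of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Data spectroscopy looks for the components of a Gaussian mixture among the eigenfunctions of a kernel operator. Shi, Belkin and Yu gave a separation condition under which, for two spherical Gaussians, the top eigenfunction of a component approximately solves the eigenvalue equation of the mixture. We determine the separation at which the eigenfunctions of the components actually appear in the eigenspaces of the mixture. At each spectral level a component occupies an explicit ellipsoid. For any number of components, with arbitrary weights and covariances, the eigenspaces decouple when these ellipsoids are separated, and asymptotically they fail to decouple when two ellipsoids overlap.

In the original setting this lowers the required squared separation, by an unbounded factor as the bandwidth grows, to its optimal value. For spherical components the approximation of the top eigenfunctions is uniform on $\mathbb R^d$, with constants independent of $d$. We also find the optimal error exponent and the optimal dependence on the number of components.

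## 1. Introduction

A Gaussian mixture on $\mathbb R^d$ is a density $p=\sum_{g=1}^G\pi_gp_g$ with $p_g=N(\mu_g,\Sigma_g)$. A basic question about any method for learning such a mixture is how far apart the components must be. For spherical components of comparable weight, separation of order $\sqrt{\log G}$ marks the boundary of learning from polynomially many samples [9], and polynomial time algorithms come close to it [8].

We answer this question for the spectroscopic method of Shi, Belkin and Yu [11]. It is built on the kernel $K(x,y)=e^{-\|x-y\|^2/2\omega^2}$ and the operator

$$\mathcal G_p^\omega f(y)=\int K(x,y)f(x)\,p(x)\,dx .$$

Theorem 1 of [11] concerns two components with covariance $\sigma^2I$ and means at distance $\Delta$. Put $\rho=\pi_2/\pi_1$ and define $h,\xi,\sigma_*>0$ by

$$\omega=2\sigma\sinh(h/2),\qquad \xi^2=\sigma^2(e^h-1),\qquad \sigma_*^2=\sigma^2\,\frac{\sinh h}{h}. \tag{1}$$

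Let $\phi$ be the top eigenfunction of $\pi_1\mathcal G_{p_1}^\omega$, normalized in $L^2(p_1)$, and let $a$ be its eigenvalue. That theorem states that $\|a^{-1}\mathcal G_p^\omega\phi-\phi\|_\infty\le\epsilon$ if

$$\frac{\Delta^2}{\xi^2+\sigma^2}\ge2\log\rho+2\log\frac1\epsilon+\frac d4\log\Big(1+\frac{4\sigma^2}{\omega^2}\Big). \tag{2}$$

The last term equals $2\log\|\phi\|_\infty$ and disappears if errors are measured relative to $\|\phi\|_\infty$. The conclusion bounds a residual. It does not locate an eigenfunction of the mixture.

The closest later work is [12]. It controls the leading eigenfunction of a two-component mixture in $L^2(p)$ when an overlap integral and a residual are smaller than the eigengap. The extension to lower eigenfunctions, where light components appear, is stated there as Property 1, without a quantitative condition. The second eigenvalue is bounded in [4]. The papers [10, 5] describe the leading eigenspace of normalized Laplacians for well separated nonparametric mixtures, and [7] gives entrywise bounds for kernel matrices close to a blockwise constant matrix. These works give sufficient conditions. We know of no earlier sharp threshold for the eigenfunctions of $\mathcal G_p^\omega$.

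Our results rest on three observations.

**Observation 1. (A component occupies an ellipsoid)** The operator of one Gaussian is the exponential of a harmonic oscillator. The part of its spectrum above a given level is tied to an explicit ellipsoid. Fractional powers of the operator detect the boundary of this ellipsoid, whereas the first power, which underlies (2), overestimates its size.

**Observation 2. (Separated ellipsoids decouple)** If the ellipsoids are separated, each eigenfunction of a component is close to the span of the mixture's eigenfunctions with nearly the same eigenvalue. If its eigenvalue is simple and isolated, it is close to one exact eigenfunction (Theorem 1).

**Observation 3. (Overlapping ellipsoids do not)** At large scales the conclusion fails as soon as two ellipsoids overlap (Theorem 2).

To illustrate, let $\rho\to\infty$. Condition (2) asks for $\Delta^2\approx2\sigma^2e^h\log\rho$. The true threshold is

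$$\Delta^2\approx2\sigma^2\,\frac{\sinh h}{h}\,\log\rho .$$

Between these two values the residual of [11] tends to infinity. Nevertheless, apart from near coincidences of eigenvalues, an exact eigenfunction of the mixture converges uniformly to $\phi$.

| $\omega/\sigma$ | 0.3 | 1 | 2 | 5 |
|---|---|---|---|---|
| Condition (2) | 2.70 | 5.24 | 11.66 | 53.9 |
| Sharp threshold | 2.03 | 2.32 | 3.21 | 8.17 |

*Table 1. The coefficient of $\sigma^2\log\rho$ in the required value of $\Delta^2$.*

Several of our tools are classical. We use Mehler's formula and coherent states (see [3]), exponential weights in the manner of Combes and Thomas [1], Watson's multiple scattering series [13], and a version of Feichtinger's atomic norm [2]. The overall picture resembles the theory of multiple potential wells [6].

Sections 2 and 3 treat a single component in $\mathbb R$ and in $\mathbb R^d$. Section 4 contains the main theorem, Section 5 proves its sharpness, and Section 6 concludes.

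## 2. Setting Up the Oscillator: Single Component in $\mathbb R$

Let $\mathcal H$ be the complex reproducing kernel Hilbert space of $K$, so that $\|f\|_\infty\le\|f\|_{\mathcal H}$. For a positive density $p$, the operator $\mathcal G_p^\omega$ on $\mathcal H$ is positive, injective and of trace one, and $\langle\mathcal G_p^\omega f,f\rangle_{\mathcal H}=\int|f|^2p$. It has the same eigenfunctions there as on $L^2(p)$.

Put $k(x)=(2/\pi\omega^2)^{1/4}e^{-x^2/\omega^2}$. Then $(k*k)(x-y)=K(x,y)$, and $UF=k*F$ is a unitary map from $L^2(dx)$ onto $\mathcal H$. The operator $U^{-1}\mathcal G_p^\omega U$ has kernel $\int k(x-z)k(y-z)p(z)\,dz$. Unmarked norms of functions and operators refer to $L^2(dx)$.

Let $p=N(\mu,\sigma^2)$, take $h$ from (1), and set

$$b=\sigma^2\sinh h,\qquad \mathcal N=\frac h2\Big(\frac{(x-\mu)^2}b-b\frac{d^2}{dx^2}-1\Big).$$

The eigenfunctions of $\mathcal N$ are Hermite functions, with eigenvalues $0,h,2h,\dots$. By Mehler's formula, for $s>0$ the kernel of $e^{-s\mathcal N}$ is a constant independent of $\mu$ times

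$$\exp\Big(-\tanh\frac{sh}2\cdot\frac{(x+y-2\mu)^2}{4b}-\coth\frac{sh}2\cdot\frac{(x-y)^2}{4b}\Big). \tag{3}$$

**Proposition 1** *(A form of the diagonalization in [14, 11]) We have $U^{-1}\mathcal G_p^\omega U=(1-e^{-h})e^{-\mathcal N}$.*

*Proof.* The product $k(x-z)k(y-z)$ is $K(x,y)$ times the $N(\frac{x+y}2,\frac{\omega^2}4)$ density at $z$. Since $\sigma^2+\omega^2/4=\sigma^2\cosh^2(h/2)$, integration against $p$ gives a multiple of (3) with $s=1$. Both sides have trace one. ∎

**Lemma 1** *For $s>0$ and $u\in\mathbb R$,*
$$\|e^{ux}e^{-s\mathcal N}\|=\exp\big(u\mu+\tfrac12u^2b\coth(sh)\big).$$

*Proof.* The operator has a square integrable kernel. Its product with its adjoint has kernel $e^{u(x+y)}$ times that of $e^{-2s\mathcal N}$. Complete the square in $x+y$ in (3). The result is $\exp(2u\mu+u^2b\coth(sh))$ times the kernel of $e^{-2s\mathcal N}$ with a shifted mean, and the latter operator has norm one. ∎

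## 3. Setting Up the Oscillator: Single Component in $\mathbb R^d$

For $p=N(\mu,\Sigma)$ with $\Sigma$ positive definite, define commuting positive matrices by

$$2\sinh(H/2)=\omega\Sigma^{-1/2},\qquad V=\Sigma\sinh H,\qquad S=VH^{-1}.$$

Taking tensor products along the principal axes gives $U^{-1}\mathcal G_p^\omega U=\lambda_0e^{-\mathcal N}$, where $\lambda_0=\det(I-e^{-H})$ and

$$\mathcal N=\tfrac12(x-\mu)^TS^{-1}(x-\mu)-\tfrac12\nabla^THV\nabla-\tfrac12\operatorname{tr}H. \tag{4}$$

The unit ground state of $\mathcal N$ is $\psi\propto\exp(-\frac12(x-\mu)^TV^{-1}(x-\mu))$, and $U\psi$ is the top eigenfunction of $\mathcal G_p^\omega$. If $\Sigma=\sigma^2I$, then $S=\sigma_*^2I$ and $U\psi\propto e^{-\|x-\mu\|^2/2\xi^2}$.

For $L\in\mathbb R$ write $L^\pm=\max(\pm L,0)$. To the operator $B=e^{L-\mathcal N}$ we attach the ellipsoid

$$E=\{x:\tfrac12(x-\mu)^TS^{-1}(x-\mu)\le L^+\}. \tag{5}$$

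**Lemma 2** *For every $u\in\mathbb R^d$ there is $s\in[0,1]$ with*
$$\log\|e^{u\cdot x}B^s\|\le\max_{x\in E}u\cdot x+\tfrac12u^T\big(\Sigma+\tfrac{\omega^2}2I\big)u-L^-.$$

*Proof.* If $u=0$, take $s=0$ when $L>0$ and $s=1$ otherwise. Let $u\neq0$ and $v=\frac12u^TSu$. The function $\coth z-1/z$ is increasing, so for $0<s\le1$

$$V\coth(sH)\preceq V\coth H+(1/s-1)S,\qquad V\coth H=\Sigma+\tfrac{\omega^2}2I .$$

Lemma 1, applied along each principal axis, gives

$$\log\|e^{u\cdot x}B^s\|\le u\cdot\mu+sL+(1/s-1)v+\tfrac12u^T\big(\Sigma+\tfrac{\omega^2}2I\big)u .$$

For $s=\sqrt v/(\sqrt v+\sqrt{L^+})$ we have $sL+(1/s-1)v\le2\sqrt{vL^+}-L^-$. Finally, $\max_Eu\cdot x=u\cdot\mu+2\sqrt{vL^+}$. ∎

The inequality $\|f\|_\infty\le\|f\|_{\mathcal H}$ can lose a factor exponential in $d$, even for $f=U\psi$. A second norm avoids this loss. Let

$$\mathcal C=\{c\,e^{-\frac12x^TV^{-1}x+z^Tx}:\ c\in\mathbb C,\ z\in\mathbb C^d\}.$$

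This set depends on $\Sigma$ but not on $\mu$. Let $\mathcal K$ be the closed convex hull in $L^2$ of $\{F\in\mathcal C:\|F\|\le1\}$. For a function $F$ and a bounded operator $T$, put

$$\|F\|_{\mathcal C}=\inf\{c>0:F\in c\mathcal K\},\qquad\|T\|_{\mathcal C}=\inf\{c>0:T\mathcal K\subset c\mathcal K\}.$$

We have $\|F\|\le\|F\|_{\mathcal C}$, with equality on $\mathcal C$. If $T\mathcal C\subset\mathcal C$, then $\|T\|_{\mathcal C}\le\|T\|$. Since $\mathcal K$ is closed, convex and balanced, the triangle inequality extends to series and integrals that converge in $L^2$.

**Lemma 3** *We have $\|UF\|_\infty\le\|F\|_{\mathcal C}\|U\psi\|_\infty$. For $\operatorname{Re}w\ge0$, the operator $e^{-w\mathcal N}$ maps $\mathcal C$ into itself. For $t\ge0$ and $y\in\mathbb R^d$,*
$$\|e^{-t\mathcal N}\psi(\cdot-y)\|=\exp\big(-\tfrac14y^TV^{-1}(I-e^{-2tH})y\big). \tag{6}$$

*Proof.* If $F\in\mathcal C$, then $|F|$ is $\|F\|$ times a translate of $\psi$, and $|UF|\le U|F|$. This proves the first claim on $\mathcal C$. It passes to $\mathcal K$ because $F\mapsto UF(x)$ is a continuous linear functional.

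The set $\mathcal C$ consists of the multiples of the Hermite generating functions

$$e_z=\psi\cdot\exp\big(\sqrt2\,z^TV^{-1/2}(x-\mu)-\tfrac12z^Tz\big)=\sum_{n\in\mathbb N_0^d}\frac{z^n}{\sqrt{n!}}\,\psi_n .$$

Here we use principal coordinates, and the $\psi_n$ are the orthonormal Hermite functions. Hence $e^{-w\mathcal N}e_z=e_{e^{-wH}z}$ and $\|e_z\|=e^{\|z\|^2/2}$. Also $\psi(\cdot-y)=e^{-\|z\|^2/2}e_z$ for $z=V^{-1/2}y/\sqrt2$. The remaining claims follow. ∎

Suppose now that $|\zeta-1|\le\frac12$ and that $\zeta$ is at distance at least $\gamma$ from the spectrum of $B$, where $0<\gamma\le\frac12$. For $x\ge0$ and $\alpha\in[0,1]$ we have $x^\alpha\le\frac32+|\zeta-x|$. Therefore

$$\|B^\alpha(\zeta-B)^{-1}\|\le2/\gamma\qquad(0\le\alpha\le1). \tag{7}$$

Nearly the same bound holds in the second norm.

**Lemma 4** *If in addition $\gamma\le\frac14$ and $\Lambda\ge\max(1,L)$, then*
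$$\|B^\alpha(\zeta-B)^{-1}\|_{\mathcal C}\le C_1\sqrt\Lambda/\gamma\qquad(0\le\alpha\le1),$$
*where $C_1\ge5$ is an absolute constant.*

*Proof.* The unitary operators $B^{iv}$, $v\in\mathbb R$, preserve $\mathcal C$. So if $J(u)=\int e^{iuv}\,dm(v)$, then $\|J(\log B)\|_{\mathcal C}$ is at most the total variation of $m$. For $e^{-\alpha|u|}$, the measure $m$ is a probability measure. If $J,J'\in L^2(\mathbb R)$, its total variation is at most $(\|J\|_2\|J'\|_2)^{1/2}$. This is the Carlson–Beurling inequality, which follows from Plancherel's theorem and Cauchy–Schwarz with weight $v^2+\|J'\|_2^2/\|J\|_2^2$.

Let $\chi$ equal $1$ on $(-\infty,\Lambda]$, vanish on $[\Lambda+1,\infty)$, and be linear in between. Define

$$J(u)=\chi(u)\Big[\frac{e^{\alpha u}(\bar\zeta-e^u)}{\max(|\zeta-e^u|,\gamma)^2}-\frac{e^{-\alpha|u|}}{\zeta}\Big].$$

On the spectrum of $\log B$ we have $e^{\alpha u}/(\zeta-e^u)=J(u)+\zeta^{-1}e^{-\alpha|u|}$. The following bounds hold with an absolute constant $C$.

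- For $u\le-2$, we have $J(u)=e^{(1+\alpha)u}/(\zeta(\zeta-e^u))$, so $|J|+|J'|\le Ce^u$.
- For $u\ge2$, we have $|J|+|J'|\le C$, and $J=0$ beyond $\Lambda+1$.
- For $|u|\le2$, we have $|\zeta-e^u|\ge e^{-2}|u-u_0|$ with $u_0=\log|\zeta|$. Thus $|J|\le C(\gamma+|u-u_0|)^{-1}$ and $|J'|\le C(\gamma+|u-u_0|)^{-2}$.

Hence $\|J\|_2^2=O(\Lambda/\gamma)$ and $\|J'\|_2^2=O(\Lambda/\gamma^3)$, which proves the lemma. ∎

## 4. Spectroscopic Resolution for Mixtures of Gaussians

Consider any mixture $p=\sum_{g=1}^G\pi_gN(\mu_g,\Sigma_g)$ with $G\ge2$. We index the objects of Section 3 by $g$, and call the eigenvalues of the weighted operators $\pi_g\mathcal G_{p_g}^\omega$ the *component eigenvalues*.

**Definition 1** *For a level $a>0$, put $L_g=\log(\pi_g\lambda_0^g/a)$ and let $E_g$ be the ellipsoid (5) of the $g$-th component. Define*
$$\Gamma_{gg'}^2=\min_{x\in E_g,\ y\in E_{g'}}(x-y)^T(\Sigma_g+\Sigma_{g'}+\omega^2I)^{-1}(x-y),$$
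$$\kappa=\kappa(a)=\max_{g\ne g'}\exp\big(-\tfrac12\Gamma_{gg'}^2-L_g^--L_{g'}^-\big).$$
*Let $\mathcal F_\delta$ be the span of the eigenfunctions of $\mathcal G_p^\omega$ with eigenvalues in $[(1-\delta)a,(1+\delta)a]$. Let $\nu$ be the number of distinct component eigenvalues in that interval.*

**Theorem 1** *Let $\phi$ be any eigenfunction of $\pi_1\mathcal G_{p_1}^\omega$, let $a$ be its eigenvalue, and let $0<\delta\le\frac12$.*

*(a) With no assumption on eigengaps,*
$$\operatorname{dist}_{\mathcal H}(\phi,\mathcal F_\delta)\le17\,G^2\delta^{-2}\kappa\,\|\phi\|_{\mathcal H}.$$

*(b) Suppose that $\nu=1$ and $\kappa\le\delta^2/(300G^3)$. Then $\dim\mathcal F_{\delta/2}$ equals the total multiplicity $m$ of $a$ among the component eigenvalues. In particular, if $m=1$, the projection of $\phi$ on $\mathcal F_{\delta/2}$ is an exact eigenfunction of $\mathcal G_p^\omega$.*

*(c) Suppose that the components have a common covariance and that $\phi$ is the top eigenfunction. Put $\Lambda=1+\log\max_g(\pi_g/\pi_1)$ and $A=C_0\Lambda(G\nu/\delta)^2$, where $C_0=12C_1^2$. If $A\kappa\le1$, there is $f\in\mathcal F_\delta$ with*
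$$\|f-\phi\|_\infty\le A\eta\,\|\phi\|_\infty,\qquad\|f-\phi\|_{\mathcal H}\le A\eta\,\|\phi\|_{\mathcal H},$$
*where*
$$\eta=\max_{g\ne1}\min_{0\le t\le1}\Big(\frac{\pi_g}{\pi_1}\Big)^t\exp\Big(-\tfrac14(\mu_g-\mu_1)^TV^{-1}(I-e^{-2tH})(\mu_g-\mu_1)\Big)\le\kappa. \tag{8}$$
*If $\nu=1$, then $f$ is the projection of $\phi$ on $\mathcal F_{\delta/2}$.*

A condition such as $m=1$ is needed to obtain a single eigenfunction. For example, in a symmetric two-component mixture the top eigenfunction is symmetric, so it is shared by both components.

### 4.1. Proof of the Theorem

Put $B_g=e^{L_g-\mathcal N_g}$, and from now on let

$$B=\sum_gB_g=a^{-1}U^{-1}\mathcal G_p^\omega U,\qquad\psi=U^{-1}\phi/\|\phi\|_{\mathcal H}.$$

Thus $B_1\psi=\psi$.

**Lemma 5** *For $g\ne g'$ there are $s,t\in[0,1]$ with $\|B_g^sB_{g'}^t\|\le\kappa$.*

*Proof.* Let $x_0\in E_g$ and $y_0\in E_{g'}$ attain $\Gamma=\Gamma_{gg'}$. Put $W=\Sigma_g+\Sigma_{g'}+\omega^2I$ and $u=W^{-1}(y_0-x_0)$. By convexity, $x_0$ maximizes $u\cdot x$ on $E_g$ and $y_0$ minimizes it on $E_{g'}$. Cauchy–Schwarz gives

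$$\|B_g^sB_{g'}^t\|\le\|e^{u\cdot x}B_g^s\|\,\|e^{-u\cdot x}B_{g'}^t\|.$$

Apply Lemma 2 to both factors, and note that $u\cdot(x_0-y_0)+\frac12u^TWu=-\frac12\Gamma^2$. ∎

Set $\eta=\max_{g\ne1}\min_{0\le t\le1}\|B_g^t\psi\|$. Since $\psi=B_1^s\psi$ for every $s$, Lemma 5 gives $\eta\le\kappa$. In the setting of (c), this definition agrees with (8) by (6).

**Lemma 6** *Let $\zeta\ne0$ lie outside the spectra of all $B_g$. Suppose that $\|B_g^\alpha(\zeta-B_g)^{-1}\|\le M$ for all $g$ and all $\alpha\in[0,1]$, where $M\ge1$. Put $Q=GM$ and $T_g=B_g(\zeta-B_g)^{-1}$. If $Q^2\kappa\le\frac12$, then $\zeta-B$ is invertible and*

$$\Big\|\zeta(\zeta-B)^{-1}-I-\sum_gT_g\Big\|\le3Q^3\kappa, \tag{9}$$

$$(\zeta-B)^{-1}\psi=\frac{\psi+Y(\zeta)}{\zeta-1},\qquad\|Y(\zeta)\|\le3Q^2\eta. \tag{10}$$

*In the setting of (c), if the bound $M$ also holds in $\|\cdot\|_{\mathcal C}$, then $\|Y(\zeta)\|_{\mathcal C}\le3Q^2\eta$.*

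*Proof.* For $g\ne g'$, the factorization

$$T_gT_{g'}=\big[B_g^{1-s}(\zeta-B_g)^{-1}\big]\,B_g^sB_{g'}^t\,\big[B_{g'}^{1-t}(\zeta-B_{g'})^{-1}\big]$$

shows that $\|T_gT_{g'}\|\le M^2\kappa$. In the same way $\|T_g\psi\|\le M\eta$ for $g\neq1$.

Call a product $T_{g_1}\cdots T_{g_n}$ a *word* if adjacent indices differ. The empty word is $I$. Grouping the factors in pairs, we see that the norms of the words of length $n$ sum to at most $Q^n\kappa^{\lfloor n/2\rfloor}$. Since $Q\ge2$, these bounds sum to at most $3Q$ over $n\ge0$, and to at most $3Q^3\kappa$ over $n\ge2$.

Let $Z$ be the sum of all words, and let $Z_g$ be the sum of those beginning with $T_g$. Then $Z_g=T_g(Z-Z_g)$, which rearranges to $\zeta Z_g=B_gZ$. Summing over $g$ gives $(\zeta-B)Z=\zeta I$. As $B$ is compact, $\zeta-B$ is invertible and $Z=\zeta(\zeta-B)^{-1}$. This proves (9).

Every word other than $I$ and $T_1$ is uniquely of the form $wT_g$ or $wT_gT_1$, where $g\ne1$ and $w$ is a word not ending in $T_g$. Since $(I+T_1)\psi=\frac\zeta{\zeta-1}\psi$, the identity in (10) holds with $Y=\sum_{g\ne1}\sum_wwT_g\psi$. The norm of this sum is at most $G\cdot3Q\cdot M\eta$.

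In the setting of (c), we have $\psi\in\mathcal C$, and every $B_g^s$ preserves the same set $\mathcal C$. So the bounds on $B_g^sB_{g'}^t$ and $B_g^t\psi$ hold in $\|\cdot\|_{\mathcal C}$, and the estimate of $Y$ carries over term by term. ∎

*Proof of (a).* Take $\zeta=1+i\delta$. By (7) we may take $Q=2G/\delta$. If $Q^2\kappa>\frac12$, the claim is trivial. Otherwise (10) bounds $Y=(B-1)(\zeta-B)^{-1}\psi$. For real $x$ with $|x-1|\ge\delta$ we have $|x-1|/|\zeta-x|\ge1/\sqrt2$. By the spectral theorem, the relative distance from $\phi$ to $\mathcal F_\delta$ is at most $\sqrt2\|Y\|\le17G^2\delta^{-2}\kappa$.

*Proof of (b).* On the circle $|\zeta-1|=\delta/2$, Lemma 6 applies with $Q=4G/\delta$. Let $P$ and $P_g$ be the spectral projections of $B$ and $B_g$ for the inside of the circle. Dividing (9) by $\zeta$ and integrating gives

$$\Big\|P-\sum_gP_g\Big\|\le\frac\delta2\cdot\frac43\cdot3Q^3\kappa=\frac{128G^3\kappa}{\delta^2}<\frac12 .$$

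Since $\nu=1$, we have $P_g=P_gB_g^s$, and hence $\|P_gP_{g'}\|\le\kappa$ for $g\neq g'$. The nonzero eigenvalues of $\sum_gP_g$ are those of the $m\times m$ block Gram matrix $(P_gP_{g'})$, which is within $G\kappa\le\frac12$ of the identity. So $\sum_gP_g$ has $m$ eigenvalues that are at least $\frac12$, and the others vanish. By Weyl's inequality the projection $P$ has rank $m$. Part (a), applied with $\delta/2$, shows that $P\psi\ne0$.

*Proof of (c).* As $x$ runs over the spectra of the $B_g$, the number $|x-1|$ takes at most $\nu$ values in $[0,\delta]$, and one of them is $0$. Some open subinterval of $(0,\delta)$ of length $\delta/\nu$ therefore contains none of them. Let $r$ be its midpoint, so that $r=\delta/2$ if $\nu=1$.

The circle $|\zeta-1|=r$ is at distance at least $\delta/2\nu$ from all these spectra. By (7) and Lemma 4, we may take $M=2C_1\nu\sqrt\Lambda/\delta$ in both norms, and then $3Q^2=A$. Let $P$ be the spectral projection of $B$ for the inside of the circle. By (10),

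$$P\psi-\psi=\frac1{2\pi i}\oint\frac{Y(\zeta)}{\zeta-1}\,d\zeta,\qquad\text{so}\qquad\|P\psi-\psi\|_{\mathcal C}\le A\eta .$$

Take $f=\|\phi\|_{\mathcal H}\,UP\psi$ and apply Lemma 3. ∎

### 4.2. Consequences for Spherical Components

**Corollary 1** *Let all covariances equal $\sigma^2I$, let $\phi>0$ be the top eigenfunction of the first component, and put $R_g=\sigma_*\sqrt{2\log^+(\pi_g/\pi_1)}$. Let $0<\epsilon<\frac12$ and $0<\delta\le\min(\frac12,\frac h3)$. Suppose that for all $g\ne g'$*

$$\|\mu_g-\mu_{g'}\|\ge R_g+R_{g'}+\sqrt{2(2\sigma^2+\omega^2)\log\frac{C_0\Lambda G^4}{\delta^2\epsilon}} .$$

*Then, in every dimension, some $f\in\mathcal F_\delta$ satisfies $\|f-\phi\|_\infty\le\epsilon\|\phi\|_\infty$. If also $|\log(\pi_g/\pi_1)-nh|>2\delta$ for all $g\ne1$ and all integers $n\ge0$, then $f$ is an exact eigenfunction of $\mathcal G_p^\omega$.*

*Proof.* The ellipsoids are balls of radii $R_g$, and the component eigenvalues are $a(\pi_g/\pi_1)e^{-nh}$. Since $\log\frac{1+\delta}{1-\delta}<h$, we have $\nu\le G$, and thus $A\kappa\le\epsilon$. The additional condition gives $\nu=m=1$. Apply parts (c) and (b) of Theorem 1, noting that $C_0\ge300$. ∎

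The algorithm of [11] selects eigenvectors that have no sign change up to a tolerance, and estimates a mean by the location of the peak. The eigenfunction in Corollary 1 satisfies $f\ge-\epsilon\|\phi\|_\infty$ everywhere. Any maximizer $\hat\mu$ of $|f|$ has $\phi(\hat\mu)\ge(1-2\epsilon)\|\phi\|_\infty$, so

$$\|\hat\mu-\mu_1\|^2\le2\xi^2\log\frac1{1-2\epsilon}.$$

For $G=2$ we can compare directly with (2). The term $t=1$ in (8) is $\epsilon_0=\rho\,e^{-\Delta^2/2(\xi^2+\sigma^2)}$. By the proof of Lemma 3, $B_2\psi$ is $\epsilon_0$ times a translate of $\psi$. Thus $\epsilon_0$ is exactly the relative residual of [11], and always $\eta\le\epsilon_0$.

A small residual also implies our hypothesis on $\kappa$. Suppose that $\epsilon_0\le1$. If $\rho\le1$, then $\kappa\le\sqrt{\epsilon_0}$. If $\rho>1$, then $R_2^2\le q\Delta^2$ with $q=e^{-h}\sinh(h)/h<1$, and so $\kappa\le(\epsilon_0/\rho)^{(1-\sqrt q)^2/2}$. In both cases $\Lambda\kappa\to0$ as $\epsilon_0\to0$ with $h$ fixed.

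The converse fails. As $\rho\to\infty$, Corollary 1 needs only

$$\Delta\ge\sigma_*\sqrt{2\log\rho}+O\big(\sqrt{\log\log\rho}\big),$$

and at this separation $\epsilon_0=\rho^{1-q+o(1)}\to\infty$.

## 5. Sharpness and Examples

Write $\mathcal F_{\le\lambda}$ for the closed span in $\mathcal H$ of the eigenfunctions of $\mathcal G_p^\omega$ with eigenvalue at most $\lambda$.

**Overlapping ellipsoids.** Fix $d$, $G$, $\omega$, the covariances, distinct points $x_g$, and numbers $\ell_g\ge0$. Consider mixtures and levels $a$, indexed by $\tau\to\infty$, with $\mu_g=\tau x_g$ and $L_g=\ell_g\tau^2+o(\tau^2)$. The rescaled ellipsoids $E_g/\tau$ converge to

$$\bar E_g=\{x:\tfrac12(x-x_g)^TS_g^{-1}(x-x_g)\le\ell_g\}.$$

If these are pairwise disjoint, then $\kappa(a')\le e^{-c\tau^2}$ for some $c>0$, all large $\tau$ and all $a'\ge a$. Theorem 1(a) then gives an exponentially small error for every component eigenfunction with eigenvalue at least $a$. We now prove the converse.

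**Theorem 2** *(a) Suppose that two of the $\bar E_g$ have a common interior point. Then there is $c>0$ such that, for all large $\tau$, some $\pi_g\mathcal G_{p_g}^\omega$ has an eigenfunction of unit $\mathcal H$-norm, with eigenvalue $\lambda\ge a$, at distance at least $c$ from $\mathcal F_{\le2\lambda}$.*

*(b) Let $a=\pi_1\lambda_0^1$, and let $\phi$ be the top eigenfunction of the first component, with $\|\phi\|_{\mathcal H}=1$. If $x_1$ is interior to $\bar E_2$, the projection of $\phi$ on $\mathcal F_{\le2a}$ tends to zero.*

*(c) Suppose in (b) that $G=2$ and $\Sigma_1=\Sigma_2=\sigma^2I$. Then every eigenfunction $f$ of $\mathcal G_p^\omega$ with eigenvalue at least $a/2$, however normalized, satisfies*
$$\|f-\phi\|_\infty\ge\big(\tfrac12-o(1)\big)\|\phi\|_\infty .$$

In (c), the hypothesis says that $\Delta^2/(2\sigma_*^2\log\rho)$ has a limit below one. So the constant $\sigma_*$ in Corollary 1 cannot be lowered.

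*Proof.* For a unit Schwartz function $w$, put $w_{x,v}(y)=e^{iv\cdot y}w(y-x)$. Let

$$q_g(x,v)=\ell_g-\tfrac12(x-x_g)^TS_g^{-1}(x-x_g)-\tfrac12v^TH_gV_gv .$$

Apply (4) to $w_{\tau x,\tau v}$. The terms of order $\tau^2$ are scalar and the others have norm $O(\tau)$. Hence

$$\big\|(\tau^{-2}\log B_g-q_g(x,v))\,w_{\tau x,\tau v}\big\|\to0 \tag{11}$$

uniformly on compact sets.

Since $B\succeq B_2$, every $F$ in the range of $\mathbf 1(B\le\beta)$ satisfies $\beta'\|\mathbf 1(B_2\ge\beta')F\|^2\le\langle BF,F\rangle\le\beta\|F\|^2$. That is, $\|\mathbf 1(B\le\beta)\mathbf 1(B_2\ge\beta')\|\le\sqrt{\beta/\beta'}$. With (11), this gives, for any constant $c_1$,

$$\big\|\mathbf 1(B\le e^{c_1\tau^2})\,w_{\tau x,\tau v}\big\|\to0 \tag{12}$$

uniformly on compact subsets of $\{q_2>c_1\}$.

(a) Say the two ellipsoids are $\bar E_1$ and $\bar E_2$. The quadratics $q_1(\cdot,0)$ and $q_2(\cdot,0)$ are both positive on an open set, and they are distinct because $x_1\neq x_2$. After relabeling, there are a constant $c_1$ and a closed ball $\Omega\subset\mathbb R^{2d}$ on which $0<q_1<c_1<q_2$. Put

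$$P=\mathbf 1\big(1\le B_1\le\tfrac12e^{c_1\tau^2}\big),\qquad P'=\mathbf 1\big(B>e^{c_1\tau^2}\big).$$

By (11) and (12), $\|P'Pw_{x,v}\|\to1$ uniformly on $\tau\Omega$. By Plancherel's theorem, for some $c_2>0$,

$$\|P'P\|_{HS}^2=(2\pi)^{-d}\iint\|P'Pw_{x,v}\|^2\,dx\,dv\ge c_2\tau^{2d}.$$

The rank of $P$ is $O(\tau^{2d})$, because each of the $d$ Hermite indices is $O(\tau^2)$. So some unit eigenvector $F$ of $B_1$ in the range of $P$ has $\|P'F\|\ge c$. Then $UF$ is the required eigenfunction.

(b) Apply (12) at $(x_1,0)$ with $0<c_1<q_2(x_1,0)$, taking $w$ to be the centered ground state of the first component.

(c) Translate so that $x_1=0$. Then $B_1$ and $\phi$ do not depend on $\tau$. By (11) and the density of Schwartz functions, $(I+B_2)^{-1}\to0$ strongly. Since $B_1^{1/2}$ is compact, $\|(I+B_2)^{-1}B_1^{1/2}\|\to0$.

Let $f=UF$ with $BF=\lambda F$ and $\lambda\ge\frac12$. We may assume that $\|f\|_\infty\le2\|\phi\|_\infty$. Then $\|B_1^{1/2}F\|^2=\int|f|^2p_1/\lambda_0^1$ is bounded.

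Let $\Pi$ project on the eigenspace of $B_2$ whose eigenvalue is closest to $\lambda$ on the logarithmic scale. Every other eigenvalue $x$ of $B_2$ has $|\log(x/\lambda)|\ge h/2$, and so $|\lambda-x|\ge\frac13(1-e^{-h/2})(1+x)$. From $(\lambda-B_2)F=B_1F$ we obtain

$$\|f-U\Pi F\|_\infty\le\|F-\Pi F\|\le\frac3{1-e^{-h/2}}\,\|(I+B_2)^{-1}B_1F\|\to0,$$

uniformly over such $f$.

The function $U\Pi F$ is even or odd about $\mu_2$, because it involves Hermite functions of a single total degree. Thus $|f(0)|-|f(2\mu_2)|\to0$. But $|\phi(0)|=\|\phi\|_\infty$ and $\phi(2\mu_2)\to0$. At one of these two points the error is therefore at least $(\frac12-o(1))\|\phi\|_\infty$. ∎

**The size of the error.** Above the threshold, the quantity $\eta$ in (8) has the correct exponential order.

**Theorem 3** *Let $G=2$ and $\Sigma_1=\Sigma_2=\sigma^2I$. Let $\phi$ be the top eigenfunction of the first component and $a=\pi_1\lambda_0^1$. Suppose that $\Delta^2>2\sigma_*^2\log\rho$ and $\theta:=\Delta^2/(2\sigma^2\sinh h)\ge1$. Then every eigenfunction $f$ of $\mathcal G_p^\omega$ with eigenvalue in $[a/2,3a/2]$ satisfies*
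$$\|f-\phi\|_{\mathcal H}\ge c_h\,\theta^{-1/4}\eta\,\|\phi\|_{\mathcal H},$$
*where $c_h>0$ depends only on $h$.*

*Proof.* Let $BF=\lambda F$ with $\frac12\le\lambda\le\frac32$, and put $X=B_2(I+B_2)^{-1}$. Then

$$(\lambda-1-\lambda X)\psi=(I+B_2)^{-1}(\lambda-B)(\psi-F).$$

Since $\|B_1\|=1$, the right side has norm at most $\frac52\|F-\psi\|$. So the variance of $X$ under the spectral measure of $\psi$ is at most $25\|F-\psi\|^2$. By (6), under this measure $B_2$ is distributed as $\rho e^{-hN}$, where $N$ has the Poisson law $P_\theta$.

Let $t$ attain $\eta=\rho^t\exp(-\frac\theta2(1-e^{-2th}))$, and put $\theta'=\theta e^{-2th}$. Since $h\theta>\log\rho$, we have $t>0$. Thus $\log\rho\le h\theta'$, with equality if $t<1$. With $n=\lceil\theta'\rceil$ and $x=\rho e^{-hn}$, it follows that $e^{-h}x^t\le x\le1$.

The values of $X$ at $N=n$ and $N=n+1$ differ by at least $(1-e^{-h})x/4$, and $P_\theta(n+1)\ge P_\theta(n)/3$. So the variance is at least a positive constant depending on $h$ times

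$$P_\theta(n)\,x^{2t}=\eta^2P_{\theta'}(n).$$

As $e^{-2h}\le\theta'\le\theta$, Stirling's formula gives $P_{\theta'}(n)\ge c_h'\theta^{-1/2}$. ∎

**Many components.** For equal weights, Corollary 1 asks for separation of order $\sqrt{\log G}$. In the norm of $\mathcal H$ we can identify the optimal constant, in the worst case over dimensions and arrangements of the means.

**Theorem 4** *Let the weights be equal, let all covariances be $\sigma^2I$, and suppose that $\|\mu_g-\mu_1\|\ge\Delta$ for $g\ne1$. Let $\phi$ be the top eigenfunction of the first component, with $\|\phi\|_{\mathcal H}=1$, and let $a=\pi_1\lambda_0^1$. Put*
$$D=(G-1)\exp\Big(-\frac{\Delta^2}{\xi^2+2\sigma^2}\Big).$$
*Then $\operatorname{dist}_{\mathcal H}(\phi,\mathcal F_\delta)^2\le2D/\delta^2$ for $0<\delta\le\frac12$.*

*Conversely, let $G=2d+1$ and $\mu_1=0$, and let the other means be $\pm\Delta$ times the coordinate vectors. If $D>1$, the projection of $\phi$ on $\mathcal F_{\le2a}$ has squared norm at most $2D/(D-1)^2$.*

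The threshold is thus $\Delta^2=(\xi^2+2\sigma^2)\log G$. Below it, the combined effect of the other components can move the eigenvalue far from $a$.

*Proof.* By (6) with $t=\frac12$, we have $\langle B_g\psi,\psi\rangle\le D/(G-1)$ for $g\ne1$, with equality in the example. So $\langle B\psi,\psi\rangle\le1+D$. Since $B\succeq B_1$, we also have $\langle(B+s)^{-1}\psi,\psi\rangle\le1$ for all $s>0$. The spectral measure of $\psi$ for $B$ therefore integrates $x+x^{-1}-2=(x-1)^2/x$ to at most $D$. This function is at least $\delta^2/2$ when $|x-1|\ge\delta$, which proves the first claim.

In the example, let $v_j$ be the sum of $B_g\psi$ over the two means on the $j$-th axis. Then $\langle v_j,\psi\rangle=D/d$. Since $0\preceq B_g\preceq I$, we have $\|v_j\|^2\le2D/d$. The vectors $v_j-(D/d)\psi$ are mutually orthogonal, because each differs from $\psi$ only in its $j$-th tensor factor, where it is orthogonal to the ground state. Hence $\|(B-1-D)\psi\|^2\le2D$. Chebyshev's inequality gives the second claim. ∎

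## 6. Conclusion

Whether the eigenfunctions of Gaussian components can be found in the spectrum of their mixture is governed by the ellipsoids (5). Separated ellipsoids give approximation by true eigenspaces, for any weights, covariances and number of components. At large scales, overlapping ellipsoids rule this out. For the two spherical components of [11], the coefficient $e^h$ is replaced by the optimal $\sinh(h)/h$.

Our results concern the population operator. The number of samples needed to see these eigenfunctions in a kernel matrix may still grow with the dimension. We have proved the dimension-free uniform bound for top eigenfunctions under a common covariance, and we do not know whether it extends to unequal covariances.
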